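# Sharp Ultimate Bounds for Switched Strongly Convex Gradient Flows with Multiple Equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how far average dwell-time switching can drive a family of strongly convex gradient flows from its equilibria. We consider continuous-time systems of dimension at least two, with $L$-Lipschitz subsystems whose equilibria lie in a ball of radius $\rho$. Each subsystem reduces the Euclidean distance to its own equilibrium at rate at least $\lambda$. Let $Q=L/\lambda$, and let $N$ be the bound on the number of switches in a time $1/\lambda$. The Lyapunov estimate of Veer and Poulakakis gives an ultimate bound of order $\rho N$. For gradient flows of $\lambda$-strongly convex potentials, we show that the worst-case ultimate bound is, up to absolute constants,

$$\rho\min\Big\{N,\sqrt{N\ln(1+Q/N)}\Big\}.$$

It is $\rho\min\{N,Q\}$ without the gradient structure, and $\rho\sqrt{\min\{N,Q\}}$ for quadratic potentials. Two planar subsystems attain each order, and an additive disturbance $d$ contributes at most $\|d\|_\infty/\lambda$ to the upper bounds. Exact constants are obtained in two limits. When only the set point of one potential switches, the logarithm disappears in every fixed dimension.

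## I. Introduction

When a supervisor switches among controllers designed for different operating points, the state generally does not converge. The practical question is then the size of the region in which it ends up. That size determines the clearance needed by a robot that composes motion primitives, and the error of an optimizer whose objective keeps changing.

For a common equilibrium, switching that is slow on average preserves stability [1] and input-to-state stability [2] under suitable Lyapunov conditions. For distinct equilibria, Alpcan and Başar [3] constructed a trapping set under a dwell-time constraint. Veer and Poulakakis [4] obtained explicit ultimate bounds under average dwell time and disturbances. Later work gives computable outer bounds for affine systems [5], practical stability of limit sets for switched optimization dynamics [6], and tracking estimates in terms of the speed of the equilibria [7]. To our knowledge, it has not been determined when the size of the bound in [4] is necessary.

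For gradient systems, the opposite extreme of unrestricted switching is understood. Hendrickx and Rabbat [8] showed that gradient descent preserves a ball of radius $O(\rho\sqrt Q)$, and exhibited two quadratics whose sum has its minimizer at a distance of that order. They list the stability region under less frequent changes as a direction for future work. Changes of the set point alone are cumulative perturbations in the sense of [9], where convex gradient flows are shown to amplify such perturbations without bound.

The available estimates for gradient systems thus have orders $\rho N$ and $\rho\sqrt Q$. This paper gives matching upper and lower bounds for all $N$ and $Q$, and shows that both estimates can be far too large simultaneously. For $Q=N^2$ and large $N$, both have order $\rho N$, whereas the true order is $\rho\sqrt{N\ln N}$. The logarithm is a nonlinear effect. It is absent for quadratic potentials and is produced here by saturated proportional feedback.

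Several tools are borrowed. Weighting a convex potential by elapsed time is classical [10], and we restart the weight at each switch. The mean-width argument for set-point switching comes from [11], [12]. Convex gradient flows are known to follow strongly turning curves [13], [14], and our lower bound quantifies the cost of turning in terms of $Q$. A factor $\sqrt{\ln Q}$ also occurs in path-length bounds for unswitched quadratic flows [15].

Section II states the results, and Section III gives the estimates and constructions behind them. Section IV proves the theorems. Section V makes the comparison with [4] explicit, and Section VI concludes.

### Notation

Norms and inner products are Euclidean, $s_+=\max\{s,0\}$, and $\mathbf b_1,\dots,\mathbf b_n$ is the standard basis. We identify $\mathbb R^2$ with $\mathbb C$ when convenient. For a nonempty closed convex set $K$, $P_K$ is the projection onto $K$. The functions $\frac12\operatorname{dist}(y,K)^2$ and $\frac12\|y\|^2-\frac12\operatorname{dist}(y,K)^2$ are convex, with 1-Lipschitz gradients $y-P_K(y)$ and $P_K(y)$.

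## II. Main Results

### A. Systems and Switching Signals

Fix $n\ge2$, $L\ge\lambda>0$, $\rho>0$ and $\bar d\ge0$. Consider

$$\dot x=f_{\sigma(t)}(x)+d(t),\qquad x\in\mathbb R^n,\tag{1}$$

where $\sigma$ is piecewise constant and right-continuous, with values in a finite set $\mathcal P$. The disturbance is piecewise continuous, with $\|d\|_\infty\le\bar d$. Each $f_p$ is $L$-Lipschitz and vanishes at a point $x_p^*$ with $\|x_p^*\|\le\rho$.

**Definition 1.** Given $N_0\ge1$ and $N_{\rm a}>0$, the signal $\sigma$ is *admissible* if every interval $[\underline t,t)$ contains at most $N_0+(t-\underline t)/N_{\rm a}$ switches.

We write

$$N=N_0+\frac1{\lambda N_{\rm a}},\qquad Q=\frac L\lambda,\qquad \Delta(t)=\|x(t)-x^*_{\sigma(t)}\|.$$

Four classes of families $\{f_p\}$ are considered.

- **lyap:** $\langle f_p(x),x-x_p^*\rangle\le-\lambda\|x-x_p^*\|^2$ for all $x$ and $p$.
- **grad:** $f_p=-\nabla F_p$, where each $F_p$ is $\lambda$-strongly convex.
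- **quad:** the families in grad with every $F_p$ quadratic.
- **set:** the families in grad with $F_p(x)=F(x-x_p^*)$ for a single $F$.

The first class contains the other three. Its members satisfy the hypotheses of [4, Theorem 2] with $V_p(x)=\|x-x_p^*\|^2$. These functions differ only in their centers, so the setting isolates the effect of multiple equilibria.

**Definition 2.** The *worst-case ultimate bound* $R_\bullet$ of a class $\bullet$ is the supremum of $\limsup_{t\to\infty}\Delta(t)$ over its families, admissible signals, disturbances and initial states.

### B. Switching Among Different Subsystems

Define

$$\Phi_{\rm lyap}=\min\{N,Q\},\qquad \Phi_{\rm grad}=\min\Big\{N,\sqrt{N\ln(1+Q/N)}\Big\},\qquad \Phi_{\rm quad}=\sqrt{\min\{N,Q\}}.$$

**Theorem 1.** *Let $\bullet$ be lyap, grad or quad.*

*(i) For every family in the class and every admissible signal, all solutions of (1) satisfy*

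$$\Delta(t)\le e^{-\lambda t}\|x(0)\|+5\rho\,\Phi_\bullet+\bar d/\lambda,\qquad t\ge0.$$

*(ii) $R_\bullet\ge\max\{\rho\,\Phi_\bullet/40,\ 2\rho+\bar d/\lambda\}$, even if only families of two subsystems are allowed.*

Thus $R_\bullet$ equals $\rho\Phi_\bullet+\bar d/\lambda$ up to constants independent of all parameters, including the dimension. For large $N$, general subsystems reach the order $\rho N$ once $Q$ is comparable to $N$. Gradient subsystems reach it only when $Q$ is exponentially large in $N$.

The constants can be identified in two limits. Let

$$\Sigma=\sum_{j\ge1}e^{-\lambda N_{\rm a}(j-N_0)_+}.$$

Comparison with an integral gives $\Sigma\le N$. For integer $N_0$, $\Sigma=N_0+1/(e^{\lambda N_{\rm a}}-1)$.

**Theorem 2.** *The following statements hold, even if only families of two subsystems are allowed.*

*(i) With the other parameters fixed,*

$$\lim_{L\to\infty}R_{\rm grad}=\lim_{L\to\infty}R_{\rm lyap}=2\rho\Sigma+\bar d/\lambda.$$

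*(ii) Let $\bar d=0$. If $LN_{\rm a}\to\infty$, $\lambda N_{\rm a}\ln(1+LN_{\rm a})\to0$ and $\lambda N_{\rm a}N_0\to0$, then*

$$R_{\rm grad}=(1+o(1))\,\frac\rho2\sqrt{\frac{\ln(1+LN_{\rm a})}{\lambda N_{\rm a}}}.$$

The value in (i) is the bound obtained by applying the triangle inequality at every switch. Without a bound on $L$, convexity and gradient structure therefore give no improvement on it.

### C. Switching the Set Point

**Theorem 3.** *(i) There is a constant $A_n$, depending only on $n$, such that*

$$\tfrac17\rho\sqrt{\min\{N,Q\}}\le R_{\rm set}\le A_n\,\rho\sqrt{\min\{N,Q\}}+\bar d/\lambda.$$

*(ii) $\lim_{L\to\infty}R_{\rm set}\ge\rho\min\{n,\lfloor N_0\rfloor\}$. In particular, $A_n$ cannot be chosen independently of $n$.*

In fixed dimension, then, the logarithm of Theorem 1 requires potentials that are neither all quadratic nor all translates of one another.

## III. Explicit Bounds and Constructions

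Call $f$ *contracting* if $\langle f(x)-f(z),x-z\rangle\le-\lambda\|x-z\|^2$ for all $x,z$. Every subsystem in grad is contracting. Consider two solutions of a contracting family with the same switching signal, and with disturbances that differ by at most $\delta$. Differentiating their distance gives

$$\|x(t)-\tilde x(t)\|\le e^{-\lambda t}\|x(0)-\tilde x(0)\|+(1-e^{-\lambda t})\,\delta/\lambda.\tag{2}$$

### A. Explicit Upper Bounds

In the class lyap, $\Delta$ has upper right derivative at most $-\lambda\Delta+\bar d$ between switches, and it jumps by at most $2\rho$ at a switch. By Definition 1, the $j$th most recent switch has age at least $(j-N_0)_+N_{\rm a}$. Hence

$$\Delta(t)\le e^{-\lambda t}\Delta(0)+2\rho\Sigma+\bar d/\lambda.\tag{3}$$

The main upper estimate is the following lemma, proved in Appendix A.

**Lemma 1.** *Let $M=N_0+1+1/(2\lambda N_{\rm a})$. For a family in grad, an admissible signal, $x(0)=0$ and $d=0$,*

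$$\Delta(t)\le\rho\left(\frac94+\sqrt{\frac M2\ln\Big(1+\frac QM\Big)}\right),\qquad t\ge0.$$

For set-point switching we use a form of the mean-width estimate of [11], [12]. Appendix B includes a proof for completeness.

**Lemma 2.** *Let $F$ be strongly convex with Lipschitz gradient and minimizer $0$. There is a 1-Lipschitz function $H$, with $0\le H(y)\le\|y\|$, that decreases along every arc of $\dot y=-\nabla F(y)$ by at least $c_n$ times the length of the arc. The constant $c_n>0$ depends only on $n$.*

### B. Switching Signals and Reflected Pairs

Planar examples extend to $\mathbb R^n$, within the same class, by adding coordinates that obey $\dot z=-\lambda z$.

A *burst* is a finite set of switching times, any $j$ consecutive members of which span a time of at least $(j-N_0)N_{\rm a}$. Bursts of at most $J$ switches, separated by pauses of at least $JN_{\rm a}$, form an admissible signal. Indeed, an interval that meets several bursts contains the entire pause following each of them except the last.

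**Remark 1.** Suppose a solution of a contracting family starts at the active equilibrium, undergoes one burst, and has $\Delta=E$ at the last switch. Repeat this experiment after ever longer pauses with $d=0$, using an isolated switch to restore the initial subsystem if necessary. The starting states converge to the equilibrium, so (2) gives $\limsup\Delta\ge E$.

The next lemma turns one arc of one system into a switched periodic orbit. It generalizes the use of two mirror-image quadratics in [8].

**Lemma 3.** *Let $f$ be a planar, $L$-Lipschitz, contracting field with $f(0)=0$. Suppose its flow takes $y_0\ne0$ to $y_1$ in time $T>0$, and put*

$$\Gamma=\frac{2\|y_0\|\,\|y_0-y_1\|}{\|y_0\|^2-\|y_1\|^2}.$$

*There are two copies of $f$, obtained by scaling and isometries and with equilibria of norm $\rho$, for which some undisturbed solution with an admissible signal satisfies:*

*(a) $\limsup\Delta\ge\rho\Gamma$, if $T\ge N_{\rm a}$;*

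*(b) $\limsup\Delta\ge\frac25\rho\Gamma$, if $T=1/(\lambda m)$ for an integer $1\le m\le N-1$.*

*Proof.* Let $\nu=(y_0-y_1)/\|y_0-y_1\|$ and $U=I-2\nu\nu^{\rm T}$. Then $\frac12\langle\nu,y_0+y_1\rangle=\|y_0\|/\Gamma>0$. Replacing $f$ by $cf(\cdot/c)$, we may assume that this number is $\rho$. Define

$$f_1(x)=f(x+\rho\nu),\qquad f_2(x)=Uf_1(Ux).\tag{4}$$

The equilibria are $\mp\rho\nu$, and $U$ exchanges $y_0-\rho\nu$ and $y_1-\rho\nu$. Alternating the subsystems every $T$ time units therefore gives a periodic solution, with $\Delta=\|y_0\|=\rho\Gamma$ at each switch. This proves (a).

For (b), $m+1$ switches spaced by $T$ form a burst. The required inequality $j\le N_0+(j-1)/(\lambda mN_{\rm a})$ is affine in $j$, and it holds for $j=1$ and $j=m+1$.

Repeat this burst with pauses of $(m+1)N_{\rm a}$. During a burst that starts at time $t$, compare any solution with the periodic one having the same switches. Their initial distance is at most $\Delta(t)+\rho\Gamma$, so (2) gives

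$$\Delta(t+1/\lambda)\ge\rho\Gamma-e^{-1}\big(\Delta(t)+\rho\Gamma\big).$$

Consequently $\limsup\Delta\ge\frac{e-1}{e+1}\rho\Gamma\ge\frac25\rho\Gamma$. ∎

### C. Gradient Flows That Turn

To make $\Gamma$ large, an arc must move sideways while losing little distance from its equilibrium. The next lemma achieves this by saturating a proportional feedback on a set bounded in part by a logarithmic spiral. Its proof is in Appendix C.

**Lemma 4.** *Let $\ell\ge4$ and $0<\varepsilon\le1/(10\ell)$. Put $T=\varepsilon/\lambda$ and $L'=(e^\ell-1)/T$. There is a compact convex set $K\subset\mathbb R^2$ containing $0$ such that*

$$f(y)=-\lambda y-(L'-\lambda)P_K(y)\tag{5}$$

*has an arc of duration $T$ with*

$$\Gamma\ge\frac{(\ell-1)(1-\varepsilon\ell/6)}{\ell+7/4}\cdot\frac12\sqrt{\frac\ell\varepsilon}\ \ge\ \frac14\sqrt{\frac\ell\varepsilon}.\tag{6}$$

Since $L'>\lambda$, the field (5) is $L'$-Lipschitz and is the negative gradient of a $\lambda$-strongly convex potential.

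When $L$ is unrestricted, a simpler device is available.

**Lemma 5.** *Let $C_1\supseteq\dots\supseteq C_m\ni0$ be closed convex sets. For $0<\eta<1$, put $k_j=\eta^{-2(m+1-j)}$ and*

$$F^\eta(y)=\frac\lambda2\|y\|^2+\frac12\sum_{j=1}^m k_j\operatorname{dist}(y,C_j)^2.$$

*Let $T_j=\sum_{i\le j}1/(\eta k_i)$. As $\eta\to0$, $T_j\to0$, and the gradient flow of $F^\eta$ from a fixed $y$, evaluated at $T_j$, converges to $P_{C_j}\cdots P_{C_1}y$.*

*Proof.* Put $C_0=\mathbb R^n$ and fix $z\in C_{j-1}$. The curve $P_{C_j}z+e^{-k_jt}(z-P_{C_j}z)$ is a gradient trajectory of the $j$th term of the sum. It stays in $C_{j-1}$, where the earlier terms have zero gradient. The remaining terms of $F^\eta$ have gradient $O(\eta^2k_j)$ along it.

By (2), the true trajectory from $z$ stays within $O(\eta)$ of this curve for a time $1/(\eta k_j)$. The endpoint of the curve tends to $P_{C_j}z$. Induction on $j$, using (2) to carry the earlier errors, completes the proof. ∎

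## IV. Proofs

### A. Proof of Theorem 1(i)

Since $\Delta(0)\le\|x(0)\|+\rho$, estimate (3) gives the claim with $N$ in place of $\Phi_\bullet$ in every class.

*Class lyap.* Put $y=x-x_p^*$. For $\|x\|\ge\rho$ we have $\|x\|-\rho\le\|y\|\le2\|x\|$, so

$$\langle f_p(x),x\rangle\le-\lambda\|y\|^2+L\rho\|y\|\le-\lambda\|x\|^2+4L\rho\|x\|.$$

Comparison gives $\|x(t)\|\le e^{-\lambda t}\|x(0)\|+4Q\rho+\bar d/\lambda$. Since $\Delta\le\|x\|+\rho$, the claim also holds with $Q$ in place of $\Phi_{\rm lyap}$.

In the other two classes, (2) allows us to assume $x(0)=0$ and $d=0$.

*Class grad.* The function $s\mapsto s\ln(1+Q/s)$ is increasing, and $M\le2N$. The expression under the root in Lemma 1 is therefore at most $N\ln(1+Q/N)$, which is at least $\ln2$. Hence

$$\Delta\le4\rho\sqrt{N\ln(1+Q/N)}\le4\rho\sqrt Q.\tag{7}$$

*Class quad.* Running subsystem $p$ for a time $\tau$ maps $x$ to $x^+=Bx+(I-B)x_p^*$, where $B$ is symmetric with eigenvalues in $(0,e^{-\lambda\tau}]$. Convexity of the square, applied to each coordinate in an eigenbasis, gives

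$$\|x^+\|^2\le e^{-\lambda\tau}\|x\|^2+\rho^2.$$

Iterating yields $\|x(t)\|^2\le\rho^2(1+\Sigma)$, so $\Delta\le3\rho\sqrt N$. Together with (7), this proves the claim. ∎

### B. Proof of Theorem 1(ii)

The pair $f_{1,2}(x)=-\lambda(x\mp\rho\mathbf b_1)$ belongs to all four classes. With $d=\bar d\,\mathbf b_1$ and ever longer times between switches, it gives $R_\bullet\ge2\rho+\bar d/\lambda$. From now on let $d=0$.

*Classes lyap and quad.* We show that

$$R_{\rm lyap}\ge\rho\Phi_{\rm lyap}/20,\qquad R_{\rm quad}\ge\rho\Phi_{\rm quad}/7.\tag{8}$$

If $\min\{N,Q\}<40$, this follows from $R_\bullet\ge2\rho$. Otherwise let $m=\lfloor\min\{N,Q\}\rfloor-1\ge0.95\min\{N,Q\}$ and $T=1/(\lambda m)$.

For lyap, take $f(y)=\lambda(-1+im)y$, which is contracting and $L$-Lipschitz. It carries $y_0=1$ to $y_1=e^{-1/m+i}$. Since $|y_0-y_1|\ge\sin1$ and $|y_0|^2-|y_1|^2\le2/m$, we have $\Gamma\ge m\sin1$.

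For quad, take

$$f(y)=-\lambda\operatorname{diag}(1,m)\,y,\qquad y_0=(\sqrt m,1),\qquad y_1=(e^{-1/m}\sqrt m,\,e^{-1}).\tag{9}$$

Here $\|y_0-y_1\|\ge1-e^{-1}$ and $\|y_0\|^2-\|y_1\|^2\le3$, so $\Gamma\ge0.42\sqrt m$. In both cases, Lemma 3(b) gives (8).

*Class grad.* If $\Phi_{\rm grad}\le80$, the bound $2\rho$ suffices. If $\ln(1+Q/N)\le4$, then $\Phi_{\rm grad}^2\le\min\{4N,Q\}\le4\Phi_{\rm quad}^2$, and (8) suffices.

In the remaining case $N>80$. Choose

$$m=\lfloor N\rfloor-1\ge0.95N,\qquad \varepsilon=1/m,\qquad \ell=\min\{\ln(1+Q/N),\,m/10\}\ge4.$$

Lemma 4 applies, with $L'\le\lambda mQ/N\le L$. Moreover, $m\ell\ge0.09\,\Phi_{\rm grad}^2$. Lemma 3(b) now gives

$$R_{\rm grad}\ge\tfrac1{10}\rho\sqrt{m\ell}\ge0.03\,\rho\,\Phi_{\rm grad}.\qquad∎$$

### C. Proof of Theorem 2

*Part (i).* The classes grow with $L$, and (3) gives the upper bound. It remains to approach this bound within grad.

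Apply Lemma 5 to the sectors

$$C_j=\{re^{i\theta}:r\ge0,\ j\pi/m\le\theta\le\pi\},\qquad 1\le j\le m,$$

where $m\ge3$. The successive projections take a real $r>0$ to $-\gamma r$, with $\gamma=\cos^m(\pi/m)$. On the negative real axis, $\nabla F^\eta(y)=\lambda y$. By (2), the effect of a bounded disturbance during $[0,T_m]$ vanishes as $\eta\to0$. Thus, for fixed $T>0$, the solution of $\dot y=-\nabla F^\eta(y)-\bar d$ with $y(0)=r$ satisfies

$$y(T)\to-\big(\gamma e^{-\lambda T}r+(1-e^{-\lambda T})\bar d/\lambda\big).$$

Set $f_1(x)=-\nabla F^\eta(x+\rho)$ and $f_2(x)=-f_1(-x)$. Use $d=-\bar d$ in subsystem 1 and $d=\bar d$ in subsystem 2. Start at $x_2^*=\rho$, with $d=0$ until the first switch, at which $\Delta=2\rho$. In the limit $\eta\to0$, the values at consecutive switches a time $T$ apart obey

$$\Delta^+=\gamma e^{-\lambda T}\Delta+(1-e^{-\lambda T})\bar d/\lambda+2\rho.$$

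Choose $J$ switches whose ages, measured at the last one, are

$$\tau_j=(j-N_0)_+N_{\rm a}+(j-1)\delta,\qquad\delta>0.$$

They form a burst, because $(i-N_0)_+\le i-1$ implies $\tau_j-\tau_i\ge(j-i+1-N_0)N_{\rm a}$ for $i<j$. As $m\to\infty$ we have $\gamma\to1$, and the final value of $\Delta$ tends to

$$2\rho\sum_{j=1}^Je^{-\lambda\tau_j}+(1-e^{-\lambda\tau_J})\bar d/\lambda.$$

Apply Remark 1, and then let $\delta\to0$ and $J\to\infty$.

*Part (ii).* Put $\varepsilon=\lambda N_{\rm a}$ and $\ell=\ln(1+LN_{\rm a})$, so that $T=N_{\rm a}$ and $L'=L$ in Lemma 4. Estimate (6) and Lemma 3(a) give the lower bound.

In Lemma 1, $M=(1+o(1))/(2\varepsilon)$ and $\ln(1+Q/M)\le\ell+\ln2$. Since $\ell/\varepsilon\to\infty$, this gives the matching upper bound. ∎

### D. Proof of Theorem 3

We use the following consequence of Fubini's theorem. For $g\ge0$ and $b>0$,

$$\int_0^te^{-b(t-\tau)}g(\tau)\,d\tau=\int_0^\infty be^{-bw}\int_{(t-w)_+}^tg(\tau)\,d\tau\,dw.\tag{10}$$

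*Upper bound in (i).* By (2), assume $x(0)=0$ and $d=0$. Then $X=\sup_t\|x(t)\|$ is finite by (3). The vector $y=x-x_\sigma^*$ follows the gradient flow of $F$ between switches, and jumps by at most $2\rho$ at a switch. Lemma 2 therefore gives

$$c_n\int_{(t-w)_+}^t\|\dot x\|\,d\tau\le X+\rho+2\rho(N_0+w/N_{\rm a}).$$

Also,

$$\frac d{dt}\|x\|^2\le-2\lambda\|y\|^2+2\rho\|\dot x\|\le-\lambda\|x\|^2+2\lambda\rho^2+2\rho\|\dot x\|.$$

Integrating and using (10) with $b=\lambda$ yields

$$X^2\le2\rho^2+\frac{2\rho}{c_n}(X+\rho+2\rho N).$$

Thus $X\le A_n'\rho\sqrt N$, where $A_n'$ depends only on $n$. Combine this with (7).

*Lower bound in (i).* As in (8), we may assume $\min\{N,Q\}\ge40$. The arc (9) lies in the open first quadrant, and both components of its vector $\nu$ are positive. Let $C$ be the convex cone generated by $\mathbf b_1$ and $U\mathbf b_1$. It is $U$-invariant, lies in the closed lower half-plane, and contains the positive horizontal axis. Hence

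$$F(y)=\tfrac\lambda2\|y\|^2+\tfrac{\lambda(m-1)}2\operatorname{dist}(y,C)^2$$

is $U$-invariant and agrees with the potential of (9) on the first quadrant. Its gradient is $L$-Lipschitz, and its flow has the same arc.

By invariance, (4) gives $f_2(x)=f(x-\rho\nu)$ for $f=-\nabla F$. The pair therefore belongs to the class set, and the second bound in (8) carries over.

*Part (ii).* Let $J=\min\{n,\lfloor N_0\rfloor\}$. Since $R_{\rm set}\ge2\rho$, assume $J\ge2$. For $1\le j<J$ and $0\le k\le m$, let $C_{j,k}$ be the convex cone generated by

$$\cos\frac{k\pi}{2m}\,\mathbf b_j+\sin\frac{k\pi}{2m}\,\mathbf b_{j+1}\quad\text{and}\quad\mathbf b_{j+1},\dots,\mathbf b_n.$$

These cones decrease in lexicographic order, and the first is the nonnegative orthant. Use the potential of Lemma 5 with set points $x_0^*=0$ and $x_j^*=-\rho\mathbf b_j$, $1\le j\le J$. Start at $x_0^*$ and activate $1,\dots,J$ in turn.

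Suppose that $y=r_j\mathbf b_j+x_{j-1}^*$, with $r_j>0$, when subsystem $j<J$ is activated. This holds initially with $r_1=\rho$. The first projection removes $x_{j-1}^*$, and the projections through $C_{j,0}$ then fix $r_j\mathbf b_j$. Those onto $C_{j,1},\dots,C_{j,m}$ take it to $\cos^m(\pi/2m)\,r_j\mathbf b_{j+1}$.

Switch after the corresponding time of Lemma 5. In the limit $\eta\to0$, $y$ again has the stated form, with

$$r_{j+1}=\cos^m(\pi/2m)\,r_j+\rho.$$

Thus $r_J\to J\rho$ as $m\to\infty$. The $J\le N_0$ switches form a burst, so Remark 1 applies. Taking $N_0=n$, $\bar d=0$ and $N_{\rm a}\to\infty$ shows that $A_n\ge\sqrt n$. ∎

## V. Implementation Aspects

### A. Comparison with the Lyapunov Estimate

Consider two equilibria $2\rho$ apart, with $V_p=\|x-x_p^*\|^2$ and $d=0$. The estimate of [4] depends on a design level $\kappa>0$. With $\zeta=\ln(1+2\rho/\sqrt\kappa)$, its constants are $\mu=e^{2\zeta}$ and $\sqrt\omega=2\rho/(1-e^{-\zeta})$. With the decay rate $2\lambda$ for $V_p$, its dwell-time condition can be met when $\zeta<\lambda N_{\rm a}$. The certified radius is

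$$\sqrt{\mu^{1+N_0}\omega}=\frac{2\rho\,e^{(1+N_0)\zeta}}{1-e^{-\zeta}}.$$

This exceeds $2\rho N$ for every permitted $\zeta$, and is below $30\rho N$ at $\zeta=1/N$. By Theorem 1, the tuned estimate has the best possible order among bounds that do not use $L$. For gradient subsystems with known $L$, Lemma 1 can be much smaller.

### B. Numerical Example

Take $\lambda=\rho=N_0=1$, $N_{\rm a}=10^{-3}$, $L=10^6$ and $d=0$. The radius above exceeds $2002$.

Estimate (3), together with Lemma 3(a) for $f(y)=(-1+i\pi/N_{\rm a})y$ and $T=N_{\rm a}$, gives

$$R_{\rm lyap}=2/(1-e^{-0.001})\approx2001.$$

So the Lyapunov estimate has the correct scale for general subsystems. For gradient subsystems with the same parameters, Lemmas 1, 3(a) and 4 give $28<R_{\rm grad}<46$.

## VI. Conclusions

We determined the worst-case ultimate bound of switched strongly convex gradient flows up to absolute constants, for every average dwell time, chatter bound and condition number. The linear dependence on $N$ in [4] cannot be improved without a Lipschitz bound. With one, gradient structure reduces it to $\sqrt{N\ln(1+Q/N)}$ whenever this is smaller, and no further reduction in order is possible. Discrete-time systems, and estimates based on Lyapunov functions of different shapes, are not treated here.

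## Appendix A

*Proof of Lemma 1.* Write

$$F_p(x)-F_p(x_p^*)=\tfrac\lambda2\|x-x_p^*\|^2+G_p(x).$$

Then $G_p$ is convex, has an $L$-Lipschitz gradient, and attains its minimum $0$ at $x_p^*$. Every convex $G$ with $L$-Lipschitz gradient satisfies [16, Theorem 2.1.5]

$$G(z)\ge G(x)+\langle\nabla G(x),z-x\rangle+\tfrac1{2L}\|\nabla G(z)-\nabla G(x)\|^2.$$

Drop the active index, and put $y=x-x^*$ and $g=\nabla G(x)$. Taking $z=x^*$ gives

$$\langle g,y\rangle-G(x)\ge\|g\|^2/(2L).\tag{11}$$

Let $s(t)$ be the time since the last switch, or since $0$ if there has been none. Define

$$h=\frac{1-e^{-\lambda s}}\lambda,\qquad W=\|x\|^2+2hG(x).$$

Then $W\ge\|x\|^2$ and $W(0)=0$. At a switch, $h$ resets to zero, so $W$ does not increase.

Let $X=\sup_t\|x(t)\|$, which is finite by (3). Between switches, $\dot x=-\lambda y-g$ and $\dot h=1-\lambda h$. Direct differentiation, followed by (11), gives

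$$\begin{aligned}\dot W+2\lambda W&=2\lambda\langle x,x^*\rangle-2\langle g,x^*\rangle-2h\|g\|^2-2(1+\lambda h)\big(\langle g,y\rangle-G\big)\\&\le2\lambda\rho X+2\rho\|g\|-(2h+1/L)\|g\|^2\\&\le2\lambda\rho X+\frac{\rho^2}{2h+1/L}.\end{aligned}$$

Since $h\ge s/(1+\lambda s)$,

$$\frac1{2h+1/L}\le\frac{1+\lambda s}{2s+1/L}\le\frac\lambda2+\frac L{1+2Ls}.$$

Therefore

$$W(t)\le\rho X+\frac{\rho^2}4+\rho^2\int_0^te^{-2\lambda(t-\tau)}\frac{L\,d\tau}{1+2Ls(\tau)}.\tag{12}$$

The switches divide $[(t-w)_+,t]$ into at most $N_0+1+w/N_{\rm a}$ pieces. Over a piece of length $w_j$, the integral of $L/(1+2Ls)$ is at most $\frac12\ln(1+2Lw_j)$. The function

$$\psi(k,w)=\frac k2\ln\Big(1+\frac{2Lw}k\Big)$$

is nondecreasing in each variable. It is jointly concave, being the perspective of a concave function. The integral over the whole window is consequently at most $\psi(N_0+1+w/N_{\rm a},w)$.

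By (10) with $b=2\lambda$ and Jensen's inequality, the integral in (12) is at most

$$\Psi:=\psi\Big(M,\frac1{2\lambda}\Big)=\frac M2\ln\Big(1+\frac QM\Big).$$

Taking the supremum in (12) gives $(X-\rho/2)^2\le\rho^2(\frac12+\Psi)$. Hence $\Delta\le X+\rho\le\rho(\frac94+\sqrt\Psi)$. ∎

## Appendix B

*Proof of Lemma 2.* Let $\phi_t$ be the flow. Using normalized measure on the unit sphere, define

$$H(y)=\int_{\|\xi\|=1}\sup_{t\ge0}\langle\phi_t(y),\xi\rangle\,d\xi.$$

By (2), $H$ is 1-Lipschitz and $H(y)\le\|y\|$. It is nonnegative because $\phi_t(y)\to0$.

Fix $y\ne0$ and put $z_t=\phi_t(y)-y$. For $t\le t'$, convexity gives

$$\frac d{dt}\|z_{t'}-z_t\|^2\le2\big(F(\phi_{t'}(y))-F(\phi_t(y))\big)\le0.$$

Thus $\|z_{t'}-z_t\|\le\|z_{t'}\|$. It follows that $\langle z_t,z_{t'}\rangle\ge0$ and $\|z_{t'}\|\ge\|z_t\|/2$.

Let $Z$ be the closure of $\{z_t/\|z_t\|:t>0\}$, and let $q$ be the point of least norm in its convex hull. By Carathéodory's theorem, $q$ is a convex combination of at most $n+1$ unit vectors with nonnegative inner products. Hence $\|q\|\ge2\beta$, where $\beta=1/(2\sqrt{n+1})$. Minimality gives $\langle q,u\rangle\ge\|q\|^2$ for all $u\in Z$.

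For every unit vector $\xi$ within distance $\beta$ of $-q/\|q\|$, and every $t'\ge t$, we obtain

$$\langle z_{t'},\xi\rangle\le-\beta\|z_{t'}\|\le-\beta\|z_t\|/2.$$

Replacing $y$ by $\phi_t(y)$ therefore lowers the integrand of $H$ by at least $\beta\|z_t\|/2$ on this spherical cap, and raises it nowhere. The measure of the cap depends only on $n$, so $H(y)-H(\phi_t(y))\ge c_n\|\phi_t(y)-y\|$. Summing over partitions of an arc proves the lemma. ∎

## Appendix C

*Proof of Lemma 4.* Let $a=\sqrt{\ell/\varepsilon}$. The hypotheses give $a^2\ge160$ and $\varepsilon\le1/40$. Define

$$v(\theta)=\frac{e^{(i-a)\theta}}{1+ia},\qquad K=\operatorname{conv}\big(\{0\}\cup v([0,1])\big).$$

Then $v'(\varphi)=ie^{(i-a)\varphi}$, so

$$\frac d{d\varphi}\langle v(\varphi),e^{i\theta}\rangle=e^{-a\varphi}\sin(\theta-\varphi).$$

Also $\langle v(\theta),e^{i\theta}\rangle>0$. For $\theta\in[0,1]$, the point $v(\theta)$ therefore maximizes $\langle\cdot,e^{i\theta}\rangle$ on $K$. Consequently

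$$P_K\big(v(\theta)+re^{i\theta}\big)=v(\theta),\qquad r\ge0.$$

Write $y=v(\theta)+re^{i\theta}$ and $u=e^{-a\theta}$. Then

$$\dot y=\big(\dot r+i(r+u)\dot\theta\big)e^{i\theta},\qquad f(y)=-\lambda re^{i\theta}-L'v(\theta).$$

Thus $\dot y=f(y)$ becomes

$$\frac d{dt}e^{a\theta}=\frac{a^2}{1+a^2}\,\frac{L'}{r+u},\qquad \dot r=-\lambda r-\frac{(r+u)\dot\theta}a.\tag{13}$$

Start from $r=1$ and $\theta=0$. As long as $t\le T$, $r\ge\frac12$ and $\theta\le1$, the angle increases and $r$ decreases. Hence $\frac12\le r+u\le2$, and the first derivative in (13) lies between $L'/e$ and $eL'$. This gives

$$|a\theta-\ln(1+L't)|\le1.\tag{14}$$

In particular, $\theta\le(\ell+1)/a=(1+1/\ell)\sqrt{\varepsilon\ell}<\frac12$. Integrating the second equation in (13) gives

$$1-r\le\varepsilon+\frac\theta a+\frac1{a^2}\le\varepsilon\Big(2+\frac2\ell\Big)<\frac12.\tag{15}$$

Neither $r=\frac12$ nor $\theta=1$ is reached, so these estimates hold throughout $[0,T]$.

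Let $y_0=y(0)$, $y_1=y(T)$ and $\Theta=\theta(T)$. Since

$$|y|^2=r^2+\frac{2ru+u^2}{1+a^2},$$

we have $|y_0|\ge1$. By (15),

$$|y_0|^2-|y_1|^2\le\frac3{a^2}+2\big(1-r(T)\big)\le\varepsilon\Big(4+\frac7\ell\Big).$$

Finally, (14) gives $\Theta\ge(1-1/\ell)\sqrt{\varepsilon\ell}$. Taking the component of $y_1-y_0$ along $ie^{i\Theta}$, we find

$$|y_1-y_0|\ge\sin\Theta+\int_0^\Theta e^{-a\varphi}\cos(\Theta-\varphi)\,d\varphi\ge\Big(1-\frac1\ell\Big)\sqrt{\varepsilon\ell}\,\Big(1-\frac{\varepsilon\ell}6\Big).$$

Substitution in the definition of $\Gamma$ gives the first inequality in (6). The second follows from $\ell\ge4$ and $\varepsilon\ell\le1/10$. ∎
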